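# Learning Robust Nash Equilibria without the Curse of Multi-Agency via Pivotal Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Online algorithms for tabular distributionally robust Markov games pay for every joint action. It has been argued that they must, because a worst-case value depends on the whole transition kernel. We determine how much of this cost the dynamics can cause when the goal is a Nash equilibrium. Consider $m$ agents whose general-sum rewards depend on the state and their own action. An arbitrary unknown kernel on $S$ states depends on the joint action, and the horizon and action sets have fixed size. Without uncertainty, or under total variation uncertainty with failure states, we learn an $\varepsilon$-Nash equilibrium from $S^{\tilde O(1/\varepsilon^2)}\operatorname{polylog}(m)$ episodes. We prove that $S^{\Omega(1/\varepsilon^2)}$ episodes are necessary for large $m$. Under Kullback–Leibler uncertainty and for small $\varepsilon$, the complexity rises to $\exp\tilde\Theta(\min\{m,S/\varepsilon^2\})$, which separates robust from standard Markov games exponentially. Even agents with identical rewards face an exponential cost once they hold two different uncertainty radii.

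## 1 Introduction

A distributionally robust Markov game (DRMG) describes agents who share an environment and distrust their model of it. Each agent scores a policy by its worst return over a ball of transition kernels (Kardeş et al., 2011; Zhang et al., 2020). Farhat et al. (2026) showed how to learn equilibria of such games online, for total variation (TV) and Kullback–Leibler (KL) balls. Their sample complexity is proportional to the number $\prod_iA_i$ of joint actions, which is exponential in the number $m$ of agents. They ask whether this *curse of multi-agency* can be removed. They also suggest that robustness may force it, since evaluating a worst case seems to require every row of the kernel.

For coarse correlated equilibria, Wang (2026) removed the curse under TV uncertainty with a generative model. For Nash equilibria (NE), $2^{\Omega(m)}$ samples are necessary in general (Rubinstein, 2016; Song et al., 2022). That lower bound, however, involves neither dynamics nor robustness. It concerns a one-step game in which every agent has its own arbitrary reward table over joint actions.

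In many systems agents affect one another less directly. Each pays for its own action and is rewarded according to the state, such as the stock of a resource or the length of a queue. The joint action drives the state by an unknown law. Such a game is general-sum, and its kernel still has exponentially many unrelated rows. It therefore isolates the mechanism that Farhat et al. identify:

***How much of the curse of multi-agency can unknown dynamics, and robustness to them, actually cause?***

For a fixed horizon and fixed action sets we answer this question with matching bounds on the exponent.

**Nash Equilibria without the Curse.** We give an online algorithm whose sample complexity is polylogarithmic in $m$, with no structural assumption on how the kernel depends on the joint action. The number of agents in the exponent is replaced by an *effective* number. It is of order $\varepsilon^{-2}\log S$ for standard and TV-robust games, and $\tilde O(\varepsilon^{-2}S)$ for KL-robust games. The guarantee extends to common rewards, team rewards, and rewards that depend on a shared signal. The algorithm needs no equilibrium oracle.

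**Matching Hardness.** We show that the first effective number is optimal up to a constant and the second up to logarithms. Thus TV robustness adds nothing to the exponent, while KL robustness can raise a polynomial sample complexity to $2^{\Omega(m)}$. We also show that a fully cooperative game becomes exponentially hard when its agents use two different radii.

**A Structure Theorem.** Regard the agents as sample points and the joint actions as hypotheses. If the resulting set of payoff vectors has small Rademacher complexity, then some approximate NE leaves all but a few agents at a default strategy that is known in advance. The upper bounds follow from this fact.

## 2 Problem Formulation

### 2.1 Distributionally Robust Markov Games

There are $m$ agents, a state set $\mathcal S$ of size $S\ge2$, and a horizon $H$. Agent $i$ has $A_i\le A$ actions, and $\mathcal A$ is the set of joint actions. Rewards $r_{i,h}(s,a)\in[0,1]$ are deterministic. We call $P_h^\star(s,a)\in\Delta(\mathcal S)$ a nominal *row*. Agent $i$ lets each row $P$ be replaced, independently of the others, by any distribution $q$ with

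- $\frac12\|q-P\|_1\le\rho_i$, where $\rho_i\in[0,1]$ (TV case), or
- $\mathrm{KL}(q\|P)\le\rho_i$ (KL case).

The TV case with zero radii is the standard Markov game. Logarithms are natural. We use the same two conditions as Farhat et al. (2026).

**Assumption 1.** In the TV case, each agent with $\rho_i>0$ has a nonempty set of *failure states*, on which its reward is zero and which the nominal kernel never leaves. In the KL case, the learner knows $P_{\min},\rho_{\min}\in(0,1]$ such that every nonzero entry of $P^\star$ is at least $P_{\min}$ and every $\rho_i\ge\rho_{\min}$.

**Robust Value Functions.** For $V\ge0$ define the backups

$$
\begin{aligned}
\text{TV:}\quad\sigma_i(P,V)&=\min\{qV:\ 0\le q\le P,\ q(\mathcal S)=1-\rho_i\}=\int_0^\infty\big(P(V>t)-\rho_i\big)_+dt,\\
\text{KL:}\quad\sigma_i(P,V)&=\min\{qV:\ \mathrm{KL}(q\|P)\le\rho_i\}.
\end{aligned}\tag{1}
$$

For a Markov product policy $\pi$, let $V^\pi_{i,h}$ be the robust value of agent $i$ and $V^{\dagger}_{i,h}$ its robust best-response value against $\pi_{-i}$. Both vanish at step $H+1$ and satisfy (see Appendix B)

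$$
\begin{aligned}
V^\pi_{i,h}(s)&=\mathbb E_{a\sim\pi_h(s)}\big[r_{i,h}(s,a)+\sigma_i(P_h^\star(s,a),V^\pi_{i,h+1})\big],\\
V^\dagger_{i,h}(s)&=\max_{a_i}\ \mathbb E_{a_{-i}\sim\pi_{-i,h}(s)}\big[r_{i,h}(s,a)+\sigma_i(P_h^\star(s,a),V^\dagger_{i,h+1})\big].
\end{aligned}\tag{2}
$$

**Solutions.** Let $\operatorname{gap}(\pi,s)=\max_i(V^\dagger_{i,1}-V^\pi_{i,1})(s)$. The policy is an $\varepsilon$-NE at $s$ if its gap is at most $\varepsilon$. It is then also an $\varepsilon$-correlated and an $\varepsilon$-coarse correlated equilibrium.

**Online Learning.** In episode $k$, a central learner chooses a Markov product policy $\pi^k$ and runs it under $P^\star$ from an arbitrary state $s_1^k$. It observes states, actions and rewards. Its regret is $\operatorname{Regret}(K)=\sum_{k\le K}\operatorname{gap}(\pi^k,s_1^k)$. For a class of games with a fixed initial state, $\mathsf N(\varepsilon)$ denotes the least number of episodes after which some learner outputs an $\varepsilon$-NE with probability at least $2/3$ on every game in the class.

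### 2.2 Reward Coupling

Write $r_{i,h}(s,a)=c_{i,h}(s,a_i)+u_{i,h}(s,a)$ with $c,u\ge0$. The private terms $c$ are known. The shared terms $u$ may be unknown. Throughout, $\xi_1,\dots,\xi_m$ are independent uniform signs.

**Definition 1.** The rewards have *coupling at most $J$* if, for all $h$, $s$ and $I\subseteq[m]$,

$$\mathbb E\max_{a\in\mathcal A}\sum_{i\in I}\xi_i\,u_{i,h}(s,a)\le\sqrt{J|I|}.$$

The learner is given $J$. The definition places no condition on the kernel. It covers the following cases.

- If rewards depend only on the state and the agent's own action, then $J=0$.
- If each matrix $(u_{i,h}(s,a))_{i,a}$ has rank at most $J$, the coupling is at most $J$. To see this, project $(\xi_i)_{i\in I}$ onto the span of the columns and apply Cauchy–Schwarz. So a common reward has $J=1$, a game between $J$ teams has coupling at most $J$, and every game has coupling at most $m$.
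- If the shared terms are agent-specific functions of a common signal with $G$ values, one can take $J=2\log G$ by Massart's lemma.

## 3 Pivotal-Agent Nash Value Iteration

The algorithm, PANVI, explores each step–state pair with a fixed random design. It then searches for equilibria in which few agents leave their default strategies.

> **Algorithm 1 (PANVI).** Input: $\varepsilon,\delta\in(0,1)$.
>
> 1. For every $(h,s)$, draw $M$ joint actions independently from the default distribution.
> 2. For episodes $k=1,2,\dots$:
>    - Set $\overline V_{i,H+1}=0$. For $h=H,\dots,1$ and all $s$, compute $\pi_h^k(s)$ and $\overline V_{i,h}(s)$ by Stage 2.
>    - Run $\pi^k$ and record the data by Stage 3.

### 3.1 Algorithm Design

Set $\gamma=\varepsilon/(8H)$ and

$$
d=\begin{cases}2J+4H^2\log S&\text{(TV)},\\[2pt] 2J+4H^2S\log\Big(2+\dfrac{8H\log(1/P_{\min})}{\gamma\rho_{\min}}\Big)&\text{(KL)},\end{cases}
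\qquad m_\star=\frac{64d}{\gamma^2},\qquad L=\min\{m,\lceil6m_\star\rceil\}.\tag{3}
$$

We call $m_\star$ the *effective number of agents*.

**Stage 1: Default Strategies and Design.** At $(h,s)$, the default $\nu_i$ plays a maximizer of $c_{i,h}(s,\cdot)$ with probability $1-\gamma/2$ and a uniform action otherwise. Put $\Gamma=2A/\gamma$. If no private term depends on the action, we instead take $\nu_i$ uniform and $\Gamma=A$. In either case, for every action $b$,

$$\nu_i(b)\ge1/\Gamma\qquad\text{and}\qquad\mathbb E_{\nu_i}c_{i,h}(s,\cdot)\ge\max c_{i,h}(s,\cdot)-\gamma/2.\tag{4}$$

The design at $(h,s)$ consists of independent draws $a^1,\dots,a^M$ from $\bigotimes_i\nu_i$. Each will be played $N$ times, where

$$M=\lceil16\,\Gamma^LH^2\gamma^{-2}\iota\rceil,\qquad\iota=\log(9HSm/\delta)+L\log(2mA)+S\log(9H/\gamma),$$

$$N=\begin{cases}\lceil2H^2S^2\gamma^{-2}\iota'\rceil&\text{(TV)},\\ \lceil192H^2(\gamma\rho_{\min})^{-2}P_{\min}^{-1}\iota'\rceil&\text{(KL)},\end{cases}\qquad\iota'=\log(6HS^2M/\delta).$$

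The pair $(h,s)$ is *explored* once these $MN$ plays are complete. We write $\widehat P^j$ for the empirical row of $a^j$.

**Stage 2: Optimistic Sparse Planning.** At an unexplored pair, $\pi_h^k(s)$ is the next joint action due in the design, and $\overline V_{i,h}(s)=H-h+1$.

At an explored pair we consider product distributions

$$x_i=(1-w_i)\nu_i+w_i\beta_i,\qquad w_i\in[0,1],\quad\beta_i\in\Delta(\mathcal A_i).\tag{5}$$

Call $(w,\beta)$ *admissible* if three conditions hold:

- $\sum_iw_i\le m_\star$;
- at most $\Gamma m_\star$ of the $w_i$ are nonzero;
- all entries are multiples of $\alpha$, where $1/\alpha=\lceil4AH\Gamma m_\star/\gamma\rceil$.

A *partial assignment* $z$ fixes the actions of $|z|$ agents. Let $\widehat G_i(z)$ be the average of $u_{i,h}(s,a^j)+\sigma_i(\widehat P^j,\overline V_{i,h+1})$ over those $j$ for which $a^j$ agrees with $z$, or zero if there is no such $j$. Let $Z_{-i}$ be the random partial assignment that includes each agent $i'\ne i$ independently with probability $w_{i'}$, with an action drawn from $\beta_{i'}$. Define

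$$\widehat Q_i(b)=c_{i,h}(s,b)+\mathbb E\Big[\widehat G_i\big(Z_{-i}\cup\{i\mapsto b\}\big)\,\mathbf 1\{|Z_{-i}|<L\}\Big].\tag{6}$$

Choose any admissible $(w,\beta)$ with $\max_b\widehat Q_i(b)-\mathbb E_{x_i}\widehat Q_i\le4\gamma$ for all $i$. If there is none, take $w=0$. Set $\pi_h^k(s)=x$, and let $\overline V_{i,h}(s)$ be $\mathbb E_{x_i}\widehat Q_i$ clipped to $[0,H-h+1]$.

When all parameters other than $m$ are fixed, there are $m^{O(1)}$ admissible profiles, so this step is an enumeration of polynomial size.

**Stage 3: Execution and Data Collection.** Run $\pi^k$ for one episode. At each unexplored pair that is visited, store the rewards and the next state.

## 4 Hardness of Online Learning

The hard instances have $H=2$, two actions per agent, and a fixed initial state. Their rewards are known and depend only on the step and the state. They satisfy Assumption 1. The bounds hold even if each episode reveals the exact row of the joint action played. In this section $c$ and $C$ are positive absolute constants and $m\ge C$. The proofs are in Appendix C.

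### 4.1 Hardness under Total Variation

**Theorem 1.** Let $S\ge4$ and $\varepsilon\le c$. For any TV radii in $[0,1/2]$, including zero radii,

$$\mathsf N(\varepsilon)\ge2^{\,c\min\{m,\ \varepsilon^{-2}\log S\}}.$$

The construction uses each bit of the next state to give useful incentives to $\varepsilon^{-2}$ agents at once. The difficulty is that a bounded payoff can be that sensitive to so many agents only in a narrow window of their joint behavior. We pass their joint score through a sine wave and add a few agents who keep its phase on the rising slope.

### 4.2 Hardness under KL-Divergence

**Theorem 2.** Let $S\ge3$, let all agents have KL radius $\rho\in(0,\frac12\log S]$, and let $\varepsilon\le c\rho/\log S$. Then, already for kernels with $P_{\min}\ge\rho/(6S^2\log S)$,

$$\mathsf N(\varepsilon)\ge2^{\,c\min\{m,\ \varepsilon^{-2}S\rho^2/\log^2S\}}.$$

A KL ball inflates a probability of $1/S$ to about $\rho/\log S$. A single row can therefore send separate incentives to order $S$ groups of agents, where a TV ball allows order $\log S$.

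### 4.3 Hardness with Identical Rewards

**Theorem 3.** Let $S=3$ and let all agents receive the same reward. Suppose half of them have TV radius $\rho'$ and the rest have radius $\rho''>\rho'$. Put $\Delta=\min\{\rho''-\rho',1-\rho''\}$. For $0<\varepsilon\le c\Delta$,

$$\mathsf N(\varepsilon)\ge2^{\,c\min\{m,\ \Delta^2/\varepsilon^2\}}.$$

If all radii are equal, $\tilde O(m/\varepsilon^3)$ episodes suffice on the same class of two-step games.

## 5 Theoretical Guarantees

### 5.1 Equilibria with Few Pivotal Agents

The following theorem concerns one-step games. A $\gamma$-NE is a product distribution under which no agent gains more than $\gamma$ by deviating.

**Theorem 4.** Let agent $i$ have payoff $c_i(a_i)+G_i(a)$, and let the defaults $\nu_i$ satisfy (4). Suppose that for all $I\subseteq[m]$,

$$\mathbb E\max_a\sum_{i\in I}\xi_iG_i(a)\le\frac\gamma8|I|+\sqrt{d|I|}.\tag{7}$$

Then the game has a $\gamma$-NE of the form (5) with

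$$\sum_{i:\,w_i>0}\max\{w_i,1/\Gamma\}\le64d/\gamma^2.$$

In the proof, each agent moves away from its default only as far as it must. An agent who has moved is then still randomizing, and its random choice is correlated with its own shared payoff. Condition (7) limits how many such correlations can coexist.

### 5.2 Regret Bounds for Total Variation and KL-Divergence

**Theorem 5 (TV).** Under Assumption 1, with probability at least $1-\delta$, PANVI satisfies for all $K$

$$\operatorname{Regret}(K)-\varepsilon K\ \le\ \sum_{k\le K}\big(\operatorname{gap}(\pi^k,s_1^k)-\varepsilon\big)_+\ \le\ T,$$

where

$$T=\Gamma^L\operatorname{poly}\big(H,S,L,\varepsilon^{-1},\log(mA/\delta)\big),\qquad L=O\Big(\min\Big\{m,\ \frac{H^2J+H^4\log S}{\varepsilon^2}\Big\}\Big).$$

Here $\Gamma=16AH/\varepsilon$ in general, and $\Gamma=A$ if no private term depends on the action.

**Theorem 6 (KL).** The same statement holds in the KL case, with $T$ multiplied by $P_{\min}^{-H}\rho_{\min}^{-2}$ and with

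$$L=O\Big(\min\Big\{m,\ \varepsilon^{-2}\Big(H^2J+H^4S\log\Big(2+\frac{H\log(1/P_{\min})}{\varepsilon\rho_{\min}}\Big)\Big)\Big\}\Big).$$

The proofs are in Appendix D.

### 5.3 Sample Complexity

At most $T/\varepsilon$ episodes have gap above $2\varepsilon$. So after $\lceil10T/\varepsilon\rceil$ episodes, the policy of a uniformly random episode is a $2\varepsilon$-NE with probability at least $0.9-\delta$. Combining this with Section 4 determines the exponent.

**Corollary 7.** Fix $H\ge2$ and $A\ge2$, and consider rewards that depend only on the step and the state. Let $m$ be large enough and $\varepsilon$ small enough. Up to factors $\operatorname{poly}(S,\varepsilon^{-1},\log m)$:

1. For $S\ge4$ and TV radii in $[0,1/2]$, $\ \mathsf N(\varepsilon)=\exp\Theta(\min\{m,\varepsilon^{-2}\log S\})$.
2. For $S\ge4$, KL radius $1/2$, $P_{\min}=1/(12S^2\log S)$ and $\varepsilon\le c/\log S$, $\ \mathsf N(\varepsilon)=\exp\tilde\Theta(\min\{m,\varepsilon^{-2}S\})$. The tilde hides powers of $\log(S/\varepsilon)$.
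3. For $S=3$, identical rewards, and TV radii split equally between $0$ and $1/2$, $\ \mathsf N(\varepsilon)=\exp\Theta(\min\{m,\varepsilon^{-2}\})$.

In case 1, if $K\ge S^{C'}$ and $C'\log K\le m\le K$ for a large enough constant $C'$, the minimax expected regret is $\Theta\big(K\sqrt{\log S/\log K}\big)$.

These bounds separate robust from standard Markov games. Take $S=m$ and a small constant $\varepsilon$. Every standard or TV-robust game with state-dependent rewards is learnable in $\operatorname{poly}(m)$ episodes. With KL radius $\frac12\log m$, the same class needs $2^{\Omega(m)}$ episodes. With KL radius $1/2$ and $\varepsilon=c/\log m$, the comparison is $\exp O(\log^3m)$ against $2^{\Omega(m)}$.

## 6 Comparison with Prior Works and Discussion

The table fixes $H$ and $A$ and omits factors polynomial in $S$, $1/\varepsilon$, $\log m$, $1/P_{\min}$ and $1/\rho_{\min}$.

| Work | Access, uncertainty | Rewards | Solution | Samples |
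|---|---|---|---|---|
| Shi et al. (2024a) | generative, TV | arbitrary | NE | $\prod_iA_i$ |
| Farhat et al. (2026) | online, TV or KL | arbitrary | NE | $\prod_iA_i$ |
| Wang (2026) | generative, TV | arbitrary | coarse correlated | $\max_iA_i$ |
| Song et al. (2022) | online, none | potential game | NE | $\operatorname{poly}(m)$ |
| Rubinstein (2016) | queries, none | arbitrary | NE | at least $2^{\Omega(m)}$ |
| **Theorem 5** | online, none or TV | coupling $J$ | NE | $\exp\tilde O(\varepsilon^{-2}(J+\log S))$ |
| **Theorem 6** | online, KL | coupling $J$ | NE | $\exp\tilde O(\varepsilon^{-2}(J+S))$ |
| **Theorem 1** | online, none or TV | state only | NE | at least $\exp\Omega(\min\{m,\varepsilon^{-2}\log S\})$ |
| **Theorem 2** | online, KL | state only | NE | at least $\exp\tilde\Omega(\min\{m,\varepsilon^{-2}S\})$ |

To our knowledge, Theorem 5 is the first guarantee for NE that avoids the curse with general-sum rewards and an unstructured kernel. It is new even when all radii are zero.

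The results partly confirm the explanation proposed by Farhat et al. Robustness can cause the curse, as Theorems 2 and 3 show. Yet the learner need not estimate the whole kernel. PANVI observes a number of rows that is logarithmic in $m$.

Farhat et al. also state an $\Omega(\sqrt{K\prod_iA_i})$ lower bound on Nash regret. Their argument measures the loss against one hidden best joint action. In their instance, a joint action that differs from the hidden one in two coordinates is already an exact NE. We therefore do not use that bound.

Our results have limits. The dependence of the exponent on $H$ and $A$ is not shown to be optimal. Action-dependent private terms cost an extra factor $\log(1/\varepsilon)$ in the exponent. Rewards in which an agent's own action interacts with the others' actions can have large coupling. Finally, the bounds improve on $\prod_iA_i$ only when $m$ is much larger than $m_\star$, and they give no welfare guarantee.

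## 7 Conclusion

When agents interact through the state, the exponent of the curse of multi-agency is the number of agents that one transition row can motivate at the same time. This number is of order $\varepsilon^{-2}\log S$ without uncertainty and under TV uncertainty, and about $\varepsilon^{-2}S$ under KL uncertainty. Its exact dependence on the horizon, and its value for other uncertainty sets, remain open.

## A Related Works

**Robust RL and Robust MARL.** Lu et al. (2024) showed that online TV-robust learning needs a condition such as failure states. Shi et al. (2024b) and Gai and Shi (2026) avoid the curse for coarse correlated equilibria under a different, policy-dependent uncertainty set. Ghosh et al. (2026) obtain online bounds in terms of a decoupling coefficient of a function class. McMahan et al. (2024) show that robustness makes two-player zero-sum games computationally hard. Theorem 3 is a statistical result in a similar spirit for cooperative games.

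**Pivotal Agents.** That few independently randomizing agents can noticeably affect a common outcome is an idea of Fudenberg et al. (1998) and Al-Najjar and Smorodinsky (2000). Theorem 4 builds on it. What we add is the response rule that makes the bound hold at an equilibrium, and the Rademacher formulation, which handles the nonlinear TV backup without loss. Kearns and Mansour (2002) and Azrieli and Shmaya (2013) assume that each agent has small influence, which we do not assume. Sampling from a fixed reference distribution also underlies the smooth equilibria of Daskalakis et al. (2024), where deviations are restricted. Our treatment of unexplored states follows R-max (Brafman and Tennenholtz, 2002).

**Query Lower Bounds.** The hardness of NE descends from the fixed-point lower bound of Hirsch et al. (1989), through Babichenko (2016), Chen et al. (2015), Rubinstein (2016), and Göös and Rubinstein (2018). We use Rubinstein's fixed-point bound as a black box, together with the imitation games of McLennan and Tourky (2005). The phase-tracking construction in Appendix C appears to be new.

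## B Robust Bellman Operators

The two TV expressions in (1) agree. Every feasible $q$ has $q(V>t)\ge(P(V>t)-\rho_i)_+$, and deleting mass $\rho_i$ from the largest values of $V$ gives equality for all $t\ge0$. The same inequality holds throughout the TV ball. If $\min V=0$, it is attained there by moving the deleted mass to a zero of $V$. So (1) is the minimum over the TV ball whenever $\min V=0$ or $\rho_i=0$. This integral form is also used by Wang (2026). All values of agent $i$ vanish on its failure states, so (2) is the usual robust Bellman recursion (Iyengar, 2005; Blanchet et al., 2023).

Let $\kappa=1$ in the TV case and $\kappa=1/P_{\min}$ in the KL case.

**Lemma 8.** The backup is monotone in $V$ and satisfies $0\le\sigma_i(P,V)\le\max V$. Moreover:

(a) For a nominal row $P$, vectors $V,W\ge0$ and a constant $t\ge0$,
$$\sigma_i(P,V+t+W)\le\sigma_i(P,V)+t+\kappa\,PW.$$

(b) Let $V\in[0,H]^S$. In the TV case, $|\sigma_i(P,V)-\sigma_i(P',V)|\le\frac H2\|P-P'\|_1$. In the KL case, this difference is at most $H\theta/\rho_{\min}$ whenever $e^{-\theta}P\le P'\le e^\theta P$.

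*Proof.* The first claims follow from (1). For (a), use the minimizer $q$ for $V$. It has mass at most one and satisfies $q\le\kappa P$. In the KL case this is because $q$ is supported on the support of $P$.

The TV part of (b) follows from the integral form. For KL, let $q$ be the minimizer for $P$, so that $\mathrm{KL}(q\|P')\le\rho_i+\theta$. Put $t=\theta/(\rho_i+\theta)$. By convexity, $(1-t)q+tP'$ is feasible for $P'$. Its value exceeds $qV$ by at most $Ht$. Now exchange $P$ and $P'$. ∎

**Lemma 9.** Fix $(h,s)$ and any $V_1,\dots,V_m\in[0,H]^S$. Then $G_i(a)=u_{i,h}(s,a)+\sigma_i(P_h^\star(s,a),V_i)$ satisfies (7), with $d$ as in (3).

*Proof.* The shared rewards contribute at most $\sqrt{J|I|}$. In the TV case, the integral form, the contraction lemma and Massart's lemma give

$$
\begin{aligned}
\mathbb E\sup_P\sum_{i\in I}\xi_i\sigma_i(P,V_i)
&\le\int_0^H\mathbb E\sup_P\sum_{i\in I}\xi_i\big(P(V_i>t)-\rho_i\big)_+dt\\
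&\le\int_0^H\mathbb E\sup_P\sum_{i\in I}\xi_iP(V_i>t)\,dt\\
&=\int_0^H\mathbb E\max_{s'}\sum_{i\in I}\xi_i\mathbf 1\{V_i(s')>t\}\,dt\ \le\ H\sqrt{2|I|\log S}.
\end{aligned}
$$

The equality holds because a linear function on the simplex is maximized at a vertex.

In the KL case put $\theta=\gamma\rho_{\min}/(8H)$. Group the nominal rows by their support and by the values $\lfloor\theta^{-1}\log(1/P(s'))\rfloor$ on it. There are at most $n_\theta=(2+\theta^{-1}\log(1/P_{\min}))^S$ groups. By Lemma 8(b), each backup varies by at most $\gamma/8$ within a group. Massart's lemma, applied to one row from each group, gives the bound $\gamma|I|/8+H\sqrt{2|I|\log n_\theta}$.

In both cases, conclude with $(x+y)^2\le2x^2+2y^2$. ∎

## C Hardness of Multi-Agent Online Learning

We write $|\cdot|$ for the Euclidean norm. The following result is stated in its source with the normalized norm.

**Lemma 10** (Rubinstein, 2016, Section 4.2). There is a constant $\Lambda\ge1$ with the following property. A randomized algorithm with oracle access to a $\Lambda$-Lipschitz map $f:[0,1]^n\to[0,1]^n$ needs $2^{\Omega(n)}$ queries to find a point $x$ with $|f(x)-x|\le\sqrt n/\Lambda$.

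One query verifies a candidate, so the bound holds for every constant success probability.

### C.1 Key Lemma: Hard Games with Few Teams

**Lemma 11.** There are constants $D$ and $c_0>0$ such that the following holds for all integers $\ell,n_0\ge1$ with $n=\ell n_0$ large enough. Consider one-step games with $2\ell$ teams of $Dn_0+2$ binary-action agents, where the members of a team share a payoff in $[0,1]$. Finding a $(c_0/\sqrt{n_0})$-NE with probability $2/3$ requires $2^{\Omega(n)}$ queries, even if a query returns all payoffs at a joint action exactly.

*Proof.* Fix an integer $D\ge8\Lambda^2$ so large that, with $\mu=D^{-1/2}$,

$$\Lambda/D+\Lambda\mu/2+2\sqrt{14\Lambda\mu}\le1/\Lambda.\tag{8}$$

Put $\eta=1/(D\sqrt{n_0})$. Let $f$ be as in Lemma 10, extended to $\mathbb R^n$ by composing with the projection onto the cube.

**Step 1: Smoothing.** Let $F(x)=\mathbb Ef(x+g/D)$, where $g$ is a standard Gaussian vector. Then $F$ takes values in $[0,1]^n$, is $\Lambda$-Lipschitz, and satisfies $|F-f|\le\Lambda\sqrt n/D$. We claim that for all $x$, all $|v|\le1$ and all signs $s_j$,

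$$\sum_{j=1}^n\big\langle v,F(x+s_je_j/D)-F(x)\big\rangle^2\le2\Lambda^2/D^2.\tag{9}$$

Let $\phi(g)=\langle v,f(x+g/D)\rangle$. The $j$-th inner product equals $\mathbb E[\phi\psi_j]$, where $\psi_j=e^{s_jg_j-1/2}-1$. The $\psi_j$ are independent, with mean zero and variance $e-1$. Bessel's inequality bounds the sum by $(e-1)\operatorname{Var}\phi$. The Gaussian Poincaré inequality gives $\operatorname{Var}\phi\le\Lambda^2/D^2$, which proves (9).

**Step 2: The game.** For each coordinate $j\in[n]$ there are $D$ agents, called $x$-agents, with actions in $\{0,1\}$. Their average action is $x_j$. Another $D$ agents, the $y$-agents, define $y_j$ in the same way. Split $[n]$ into $\ell$ blocks of size $n_0$. For a block $B$ define two *phases*,

$$\Theta^x=\frac1{\sqrt{n_0}}\sum_{j\in B}\Big(x_jy_j-\frac{x_j^2}2\Big),\qquad\Theta^y=\frac1{\sqrt{n_0}}\sum_{j\in B}\Big(y_jF_j(x)-\frac{y_j^2}2\Big).$$

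Each phase $\Theta$ has two further agents, its *trackers*, who choose signs $\zeta_1,\zeta_2\in\{\pm1\}$. Put

$$W=(\zeta_1-\mathrm i\zeta_2)e^{\mathrm i\Theta},\qquad\text{so that}\qquad\operatorname{Re}W=\zeta_1\cos\Theta+\zeta_2\sin\Theta.$$

This defines $W^x$ and $W^y$. The block has two teams:

- its $x$-agents and the trackers of $\Theta^y$ receive $U^x=\operatorname{Im}W^x+\mu\operatorname{Re}W^y$;
- its $y$-agents and the trackers of $\Theta^x$ receive $U^y=\operatorname{Im}W^y+\mu\operatorname{Re}W^x$.

These payoffs lie in $[-2,2]$. Consider any $(\eta\mu)$-NE, and write $\bar x=\mathbb Ex$ and $\bar y=\mathbb Ey$. We show that $\bar x$ solves the fixed-point problem.

**Step 3: The phases concentrate.** For a non-tracker $p$, let $\partial_p$ denote the change in a quantity when $p$'s action goes from $0$ to $1$. Call $\Theta^x$ the *own phase* of an $x$-agent of the block, and $\Theta^y$ the own phase of a $y$-agent. If $p$ belongs to coordinate $j\in B$, then

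$$\partial_p\Theta^x=\eta\big(y_j-x_j\pm\tfrac1{2D}\big)\ \ (x\text{-agent}),\qquad\partial_p\Theta^y=\eta\big(F_j(x)-y_j\pm\tfrac1{2D}\big)\ \ (y\text{-agent}).\tag{10}$$

Both are at most $\eta$ in absolute value. For a $y$-agent of the block, $|\partial_p\Theta^x|=\eta x_j\le\eta$.

For the effect of the $x$-agents on $\Theta^y$, apply (9) with $v=(y_j\mathbf 1\{j\in B\})_j/\sqrt{n_0}$ and the worse sign in each coordinate. At every joint action this gives

$$\sum_{\text{all }x\text{-agents }p}(\partial_p\Theta^y)^2\le2\Lambda^2/D.\tag{11}$$

Since $Dn_0\eta^2=1/D$, the Efron–Stein inequality shows that each phase satisfies

$$\operatorname{Var}\Theta\le\Lambda^2/D.\tag{12}$$

**Step 4: The trackers follow the phase.** Fix a phase $\Theta$ and let $\omega=\mathbb E\operatorname{Re}W\le\sqrt2$. A tracker's action affects its payoff only through $\mu\zeta_1\cos\Theta$ or $\mu\zeta_2\sin\Theta$, and it is independent of $\Theta$. The equilibrium condition and (12) give

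$$\omega\ge|\mathbb E\cos\Theta|+|\mathbb E\sin\Theta|-2\eta\ge|\mathbb Ee^{\mathrm i\Theta}|-2\eta\ge1-\tfrac12\operatorname{Var}\Theta-2\eta\ge\tfrac12.$$

**Step 5: The other agents imitate.** Consider the $Dn_0$ non-trackers of one team, with own phase $\Theta$ and payoff $U$. For $x$-agents set $t_j=\bar y_j$ and $d_j=\bar y_j-\bar x_j$. For $y$-agents set $t_j=\mathbb EF_j(x)$ and $d_j=t_j-\bar y_j$.

Averaging over the trackers of $\Theta$ replaces $\operatorname{Im}W$ by $\Psi(\Theta)$, where

$$\Psi(\theta)=\operatorname{Im}\big((\mathbb E\zeta_1-\mathrm i\,\mathbb E\zeta_2)e^{\mathrm i\theta}\big).$$

We have $\mathbb E\Psi'(\Theta)=\omega$ and $|\Psi''|\le\sqrt2$. By Taylor's theorem, $\partial_p\Psi(\Theta)$ is within $\eta^2$ of $\Psi'(\Theta)\partial_p\Theta$. By (12), $\mathbb E|\Psi'(\Theta)-\omega|\le\sqrt2\Lambda\mu$. The second term of $U$ changes by at most $\sqrt2\mu|\partial_p\Theta'|$, where $\Theta'$ is the other phase of the block. With (10) we obtain

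$$\mathbb E\,\partial_pU=\eta(\omega d_j+e_p),\qquad|e_p|\le\frac{\sqrt2}{2D}+\eta+\sqrt2\Lambda\mu+\frac{\sqrt2\mu}\eta\,\mathbb E|\partial_p\Theta'|.$$

The average of $\mathbb E|\partial_p\Theta'|$ over these agents is at most $\sqrt2\Lambda\eta$. For $x$-agents this follows from (11) and Cauchy–Schwarz, and for $y$-agents it is immediate. So the average of $|e_p|$ is at most $6\Lambda\mu$.

Let $\pi_p$ be the probability that $p$ plays $1$. Deviating to probability $t_j\in[0,1]$ gains at most $\eta\mu$, so

$$(t_j-\pi_p)(\omega d_j+e_p)\le\mu.$$

The average of $t_j-\pi_p$ over the $D$ agents of coordinate $j$ is $d_j$. Averaging over the block and using $\omega\ge\frac12$ yields

$$\frac1{n_0}\sum_{j\in B}d_j^2\le2(\mu+6\Lambda\mu)\le14\Lambda\mu.$$

Sum this over the blocks. Both $|\bar y-\bar x|$ and $|\mathbb EF(x)-\bar y|$ are then at most $\sqrt{14\Lambda\mu n}$. Each $x_j$ has variance at most $1/(4D)$, so $|\mathbb EF(x)-F(\bar x)|\le\Lambda\mu\sqrt n/2$. The triangle inequality and (8) give $|f(\bar x)-\bar x|\le\sqrt n/\Lambda$.

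**Step 6: Simulation.** Draw $O(n^3)$ Gaussian vectors once, and replace $F$ by the corresponding empirical average $\widehat F$. By Hoeffding's inequality and a union bound, with probability at least $0.9$,

$$|\widehat F_j(x)-F_j(x)|\le\frac{\eta\mu}{6\sqrt{n_0}}\qquad\text{for all }j\text{ and all }x\in\{0,1/D,\dots,1\}^n.$$

On this event every payoff changes by at most $\eta\mu/4$. An $(\eta\mu/2)$-NE of the new game is then an $(\eta\mu)$-NE of the old one.

Rescale the new payoffs by $U\mapsto(U+2)/4$ and take $c_0=D^{-3/2}/8$. A payoff query to this game costs $O(n^3)$ queries to $f$. An algorithm that finds a $(c_0/\sqrt{n_0})$-NE with probability $2/3$ thus solves the problem of Lemma 10 with probability at least $0.6$. ∎

### C.2 Proofs of Theorems 1–3

Let $v_1,\dots,v_{2\ell}:\mathcal A\to[0,1]$ be the team payoffs in Lemma 11. Each construction below is a two-step DRMG with zero first-step rewards. Its row at the initial state is a known function of $(v_t(a))_t$, and all other rows stay in place. For a fixed $\lambda>0$, the robust value of the first joint action $a$ to a member of team $t$ will be

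$$\text{constant}+\lambda v_t(a).$$

One payoff query therefore simulates an episode, and an $\varepsilon$-NE of the DRMG gives an $(\varepsilon/\lambda)$-NE of the team game. Surplus agents have no effect on the kernel, and surplus states are never reached.

Suppose a construction allows any $\ell\le\bar\ell$. Choose

$$n_0=\min\big\{\lfloor c_0^2\lambda^2/\varepsilon^2\rfloor,\ \lfloor m/(6D)\rfloor\big\},\qquad\ell=\min\big\{\bar\ell,\ \lfloor m/(6Dn_0)\rfloor\big\}.$$

This uses at most $6D\ell n_0\le m$ agents. When $\varepsilon/\lambda$ is small enough and $m$ is large enough, Lemma 11 gives

$$\mathsf N(\varepsilon)\ge2^{\Omega(\min\{m,\ \bar\ell\lambda^2/\varepsilon^2\})}.\tag{13}$$

*Proof of Theorem 1.* Use the states $\{0,1\}^{2\ell}$ and start at the all-ones state. At step 2, team $t$ receives the $t$-th bit. The all-zeros state is a failure state for everyone. After joint action $a$, the bits are independent, and bit $t$ equals one with probability $(1+v_t(a))/2$. By (1), a member $i$ of team $t$ has robust value $\frac12-\rho_i+\frac12v_t(a)$. Apply (13) with $\lambda=\frac12$ and $\bar\ell=\lfloor\log_4S\rfloor$. ∎

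*Proof of Theorem 2.* Use the states $0,1,\dots,2\ell$ and start at $0$. At step 2, team $t$ receives $0$ in state $t$ and $1$ elsewhere. Put

$$\phi=\rho/\log S\le\tfrac12,\qquad q_t=\phi\,(1-v_t(a)/2)\in[\phi/2,\phi].$$

Let $p_t\in(0,q_t)$ be the unique solution of $\mathrm{kl}(q_t\|p_t)=\rho$, where $\mathrm{kl}$ is the Bernoulli divergence. For $0<p<q<1$ we have $q\log\frac q{ep}\le\mathrm{kl}(q\|p)\le q\log\frac1p$. Hence

$$\frac{\phi}{2eS^2}\le\frac{q_t}e\,e^{-\rho/q_t}\le p_t\le e^{-\rho/q_t}\le\frac1S.$$

Move to state $t$ with probability $p_t$, and stay at $0$ otherwise. For $2\ell\le S-1$, the latter has probability at least $1/S$, so the bound on $P_{\min}$ holds.

The largest mass that the KL ball can put on state $t$ is $q_t$. The upper bound is the data-processing inequality, and it is attained by rescaling the other entries proportionally. Team $t$ therefore has robust value $1-\phi+\phi v_t(a)/2$. Apply (13) with $\lambda=\phi/2$ and $\bar\ell=\lfloor(S-1)/2\rfloor$. ∎

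*Proof of Theorem 3.* Take $\ell=1$, with radius $\rho'$ for team 1 and radius $\rho''$ for team 2. Each team needs at most $m/2$ agents. The three states pay a common second-step reward of $0$, $\frac12$ and $1$. The first is a failure state, and play starts in the last. Let the probabilities of a reward of at least $\frac12$, and of a reward of $1$, be respectively

$$p=\rho''+\tfrac\Delta2v_2(a)\in[\rho'',1],\qquad p'=\rho'+\tfrac\Delta2\big(1+v_1(a)-v_2(a)\big)\in[\rho',\rho''].$$

By (1), an agent with radius $\rho$ has robust value $\frac12(p-\rho)_++\frac12(p'-\rho)_+$. For team 2 this is $\frac\Delta4v_2(a)$. For team 1 it is a constant plus $\frac\Delta4v_1(a)$. Apply (13) with $\lambda=\Delta/4$ and $\bar\ell=1$.

With equal radii, all agents have the same robust value for each first joint action, and this value varies over an interval of length at most one. By Lemma 8(b), $\tilde O(\varepsilon^{-2})$ plays estimate it within $\varepsilon/8$. Start from any joint action, and accept a unilateral change whenever its estimated gain is at least $\varepsilon/2$. Each change gains at least $\varepsilon/4$. So after $O(1/\varepsilon)$ rounds of $m+1$ estimates, the procedure stops at an $\varepsilon$-NE. ∎

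## D Proofs of the Regret Bounds

### D.1 Proof of Theorem 4

Write $Q_i=c_i+G_i$, extended multilinearly. For a product distribution $x$, define

$$R_i(x)=\max_bQ_i(b,x_{-i})-Q_i(\nu_i,x_{-i}),\qquad w_i(x)=1-\frac\gamma{\max\{R_i(x),\gamma\}}.$$

Map $x$ to the set of profiles $\big((1-w_i(x))\nu_i+w_i(x)\beta_i\big)_i$ in which each $\beta_i$ is a mixed best response to $x_{-i}$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $x$. At this point agent $i$ can gain exactly $(1-w_i)R_i\le\gamma$, so $x$ is a $\gamma$-NE.

Call $i$ *active* if $w_i>0$. Then $R_i>\gamma$ and $(1-w_i)R_i=\gamma$. By (4), an active agent satisfies

$$G_i(\beta_i,x_{-i})-G_i(\nu_i,x_{-i})\ge R_i-\gamma/2\ge R_i/2.$$

Since $x_i=(1-w_i)\nu_i+w_i\beta_i$, it follows that

$$G_i(\beta_i,x_{-i})-G_i(x)\ge(1-w_i)R_i/2=\gamma/2.\tag{14}$$

Let $p_i=\max\{w_i,1/\Gamma\}$ for active agents and $p_i=0$ for the others. Put $p=\sum_ip_i$. Since $\nu_i(b)\ge1/\Gamma$, we have $x_i\ge p_i\beta_i$ pointwise. We can therefore draw pairs $(Y_i,a_i)$, independently across agents, such that

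$$a_i\sim x_i,\qquad Y_i\in\{0,1\},\qquad\Pr(Y_i=1,\ a_i=b)=p_i\beta_i(b).$$

By (14),

$$\mathbb E[(Y_i-p_i)G_i(a)]=p_i\big(G_i(\beta_i,x_{-i})-G_i(x)\big)\ge p_i\gamma/2.$$

Sum over $i$, replace $a$ by a maximizer, and symmetrize with an independent copy of $Y$:

$$\frac{\gamma p}2\le\mathbb E\max_{a'}\sum_i(Y_i-p_i)G_i(a')\le2\,\mathbb E\max_{a'}\sum_i\xi_iY_iG_i(a').$$

Now apply (7) conditionally on $I=\{i:Y_i=1\}$, which has $\mathbb E|I|=p$. By Jensen's inequality, the right side is at most $\gamma p/4+2\sqrt{dp}$. Hence $p\le64d/\gamma^2$. ∎

### D.2 Key Lemma: Accuracy of the Design

For a pair $(h,s)$ and a continuation vector $V\in[0,H-1]^S$, write

$$G_i^V(a)=u_{i,h}(s,a)+\sigma_i(P_h^\star(s,a),V)\in[0,H].$$

Let $\widehat G_i^V$ and $\widehat Q_i^V$ be the estimates of Stage 2 computed with this vector.

**Lemma 12.** With probability at least $1-2\delta/3$, for every explored pair, all $i$, $b$ and $V$, and every admissible $(w,\beta)$,

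$$\big|\widehat Q_i^V(b)-c_{i,h}(s,b)-G_i^V(b,x_{-i})\big|\le\gamma.$$

*Proof.* We may draw the $N$ successors of every design point in advance. There are four sources of error, each at most $\gamma/4$.

*Rows.* In the TV case, Hoeffding's inequality shows that a given entry of $\widehat P^j$ is within $\gamma/(2HS)$ of its mean, except with probability $2e^{-\iota'}$. In the KL case put $\theta=\gamma\rho_{\min}/(4H)$. The multiplicative Chernoff bound shows that a given entry has relative error at most $\theta/2$, with the same failure probability. That entry is then within a factor $e^{\pm\theta}$ of its mean.

There are $HS^2M$ entries in all. So, except with probability $\delta/3$, Lemma 8(b) shows that replacing the empirical rows by the true rows changes every backup by at most $\gamma/4$, for all $V$.

*Design points.* For a partial assignment $z$, let $G_i^V(z)$ be the mean of $G_i^V$ when the unassigned agents play their defaults. If $|z|\le L$, a design point agrees with $z$ with probability at least $\Gamma^{-L}$. Hence at least $M\Gamma^{-L}/2$ points agree with $z$, except with probability $e^{-M\Gamma^{-L}/8}\le e^{-\iota}$.

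Conditionally on which points agree, their unassigned actions are independent draws from the defaults. For fixed $V$, the average of $G_i^V$ over these points is within $\gamma/4$ of $G_i^V(z)$, except with probability

$$2\exp\big(-M\Gamma^{-L}\gamma^2/(16H^2)\big)\le2e^{-\iota}.$$

Take a union bound over $(h,s,i)$, over at most $(2mA)^L$ assignments, and over a grid of at most $(9H/\gamma)^S$ vectors $V$ with spacing $\gamma/8$. The total failure probability is at most $\delta/3$.

*Rounding $V$.* By Lemma 8(a), rounding $V$ down to the grid changes both the average and its mean by at most $\gamma/8$. Together with the two previous bounds, this gives $|\widehat G_i^V(z)-G_i^V(z)|\le3\gamma/4$ for all $V$ and all $|z|\le L$.

*Truncation.* By (5),

$$G_i^V(b,x_{-i})=\mathbb E\,G_i^V\big(Z_{-i}\cup\{i\mapsto b\}\big).$$

If $L=m$, then (6) discards nothing. Otherwise $L\ge6m_\star\ge4H/\gamma$, and the Chernoff bound gives

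$$\Pr(|Z_{-i}|\ge L)\le(em_\star/L)^L\le2^{-L}\le\gamma/(4H).$$

The discarded part is therefore at most $\gamma/4$. ∎

### D.3 Proofs of Theorems 5 and 6

Work on the event of Lemma 12. Fix an episode and write $\pi=\pi^k$.

**Step 1: The stage solutions are accurate.** At an explored pair, consider the one-step game

$$Q_i(a)=r_{i,h}(s,a)+\sigma_i(P_h^\star(s,a),\overline V_{i,h+1})\in[0,H-h+1].$$

By Lemma 9 and Theorem 4, it has a $\gamma$-NE of the form (5) with $\sum_iw_i\le m_\star$ and at most $\Gamma m_\star$ active agents. Round each $w_i$ down to the $\alpha$-grid, and round each $\beta_i$ to a distribution on that grid. This moves each active strategy by at most $2A\alpha$ in total variation, and the product distribution by at most $\gamma/(2H)$.

The result is an admissible $2\gamma$-NE. By Lemma 12 it passes the test in Stage 2. So the profile $x$ that the algorithm selects also passes the test, and Lemma 12 gives

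$$\max_bQ_i(b,x_{-i})\le Q_i(x)+6\gamma,\qquad|\overline V_{i,h}(s)-Q_i(x)|\le\gamma.\tag{15}$$

Clipping preserves the second inequality because $Q_i(x)\in[0,H-h+1]$.

**Step 2: Optimism.** We claim that $V^\dagger_{i,h}\le\overline V_{i,h}+7\gamma(H-h+1)$, and argue by backward induction. At unexplored pairs the claim is immediate. At explored pairs, (2), Lemma 8(a) and (15) give

$$V_{i,h}^\dagger(s)\le\max_bQ_i(b,x_{-i})+7\gamma(H-h)\le\overline V_{i,h}(s)+7\gamma(H-h+1).$$

**Step 3: The cost of optimism.** Let $p_h(s)$ be the nominal probability that $\pi$, started at $(h,s)$, visits an unexplored pair, and let $p_{H+1}=0$. We claim that

$$\overline V_{i,h}(s)\le V^\pi_{i,h}(s)+\gamma(H-h+1)+H\kappa^{H-h}p_h(s).$$

At an unexplored pair, $p_h(s)=1$ and $\overline V_{i,h}(s)\le H$. At an explored pair, $p_h(s)=\mathbb E_{a\sim x}[P_h^\star(s,a)\,p_{h+1}]$. There, (15), the induction hypothesis and Lemma 8(a) give

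$$\overline V_{i,h}(s)\le\gamma+Q_i(x)\le\gamma+V^\pi_{i,h}(s)+\gamma(H-h)+\kappa\cdot H\kappa^{H-h-1}p_h(s).$$

This proves the claim. Write $p^k=p_1(s_1^k)$. Since $8\gamma H=\varepsilon$, Steps 2 and 3 imply

$$\operatorname{gap}(\pi^k,s_1^k)\le\varepsilon+H\kappa^{H-1}p^k.\tag{16}$$

**Step 4: Summation.** Let $X_k$ indicate that episode $k$ visits an unexplored pair. Its conditional mean is $p^k$, and $\sum_kX_k\le HSMN$ always. Since

$$e^{p/2}\big(1-(1-e^{-1})p\big)\le1\qquad\text{for }p\in[0,1],$$

the process $\exp\sum_{k\le K}(p^k/2-X_k)$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta/3$,

$$\sum_{k\le K}p^k\le2HSMN+2\log(3/\delta)\qquad\text{for all }K.$$

With (16), both theorems follow, taking

$$T=2H\kappa^{H-1}\big(HSMN+\log(3/\delta)\big).\qquad∎$$

### D.4 Proof of Corollary 7

Here $J=0$ and $\Gamma=A$. The upper bounds follow from Theorems 5 and 6, run with accuracy $\varepsilon/2$ and $\delta=0.1$. The lower bounds are Theorems 1–3. Their instances extend to larger $H$ and $A$ by adding steps with zero reward and duplicating actions.

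For the regret upper bound, take $\delta=1/K$ and let $\varepsilon$ be a large constant times $\sqrt{\log S/\log K}$. Under the stated conditions, $T\le\sqrt K\le\varepsilon K$.

For the lower bound, let $\varepsilon$ be a small constant times the same quantity, so that Theorem 1 gives $\mathsf N(\varepsilon)>K$. Suppose a learner had expected regret at most $\varepsilon K/3$ on every game. By Markov's inequality, the policy of a uniformly random episode would be an $\varepsilon$-NE with probability at least $2/3$. This contradicts $\mathsf N(\varepsilon)>K$. ∎

## E Other Technical Lemmas

Besides the Hoeffding, Chernoff and Ville inequalities, we used the following facts. The first two are in Chapter 26 of Shalev-Shwartz and Ben-David (2014). The last two are in Chapter 3 of Boucheron et al. (2013).

**Contraction.** For a bounded set $\mathcal V\subset\mathbb R^n$ and $1$-Lipschitz functions $\phi_i:\mathbb R\to\mathbb R$,
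$$\mathbb E\sup_{v\in\mathcal V}\sum_i\xi_i\phi_i(v_i)\le\mathbb E\sup_{v\in\mathcal V}\sum_i\xi_iv_i.$$

**Massart's lemma.** For a finite set $\mathcal V\subset[0,H]^n$,
$$\mathbb E\max_{v\in\mathcal V}\sum_i\xi_iv_i\le H\sqrt{2n\log|\mathcal V|}.$$

**Efron–Stein inequality.** A function $\Theta$ of independent bits satisfies $\operatorname{Var}\Theta\le\frac14\sum_p\mathbb E(\partial_p\Theta)^2$.

**Gaussian Poincaré inequality.** A $\lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\lambda^2$.
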